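# Minimax Concentration Bounds for Wide Compressive Toeplitz Matrices with Applications to Embedding and Detection

Claude

*Autonomous unpublished manuscript*

**Abstract—** A $d\times n$ Toeplitz matrix generated by Gaussian white noise preserves the energy of a fixed $s$-sparse signal with failure probability exponentially small in $d/s$. An unstructured matrix achieves the exponent $d$. We show that, for $2\le s\le d$ and large enough $n$, no generating sequence, random or deterministic, avoids this loss. Once $n\ge 2000d$, the factor $s$ is necessary in any sub-Gaussian concentration inequality.

We also determine the far lower tail. For the best input of unit average power and the worst signal, the probability of retaining at most a fraction $e^{-\lambda}\le1/2$ of the energy is $\exp(-\Theta((d/s)\lambda\min\{\lambda,s\}))$, provided $\log(n/s)$ exceeds a constant multiple of this exponent. White noise attains this order.

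We give two applications. At a fixed small distortion, an explicit $N$-point set requires $\Omega(\log^2N)$ rows from every Toeplitz embedding with column sign changes, even one chosen with knowledge of the set. For sufficiently long impulse responses, we find the order of the minimax error exponent for detecting a sparse change at every signal-to-noise ratio.

## I. INTRODUCTION

An experimenter who probes a linear time-invariant system cannot choose the measurement matrix freely, because the system convolves the probe with its impulse response. The probe itself can be chosen. Any limitation of convolution-based Compressive Sensing therefore raises a design question: is it caused by the convolution, or by the probe?

Sanandaji, Vincent and Wakin [1], [2] proved concentration inequalities for a Gaussian white probe. For $s$-sparse signals, their exponents are smaller by a factor of $s$ than those of an unstructured Gaussian matrix. White noise has a fluctuating spectrum, so one might hope to recover this factor with a spectrally flat probe, a chirp, or an optimized sequence. In this paper we show that this is impossible for long impulse responses. We also show that the lower tail bound of [1] can be improved for large deviations, and we determine by how much.

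### A. Toeplitz Matrices with a Designed Input

Let $x\in\mathbb R^{n+d-1}$ be the input and $a\in\mathbb R^n$ the impulse response. Then $d$ consecutive output samples form the vector $y=Xa$, where

$$X_{ij}=x_{n+i-j},\qquad 1\le i\le d,\quad 1\le j\le n. \tag{1}$$

By an *input* we mean any probability distribution for $x$, including a point mass. It has *unit power* if $\mathbf E\|x\|_2^2\le n+d-1$. The *Gaussian input* has i.i.d. $\mathcal N(0,1)$ entries. A vector is $s$-sparse if it has at most $s$ nonzero entries. Logarithms are natural, and $c,C$ denote positive absolute constants. We have not optimized any constants.

For the Gaussian input, $y\sim\mathcal N(0,P(a))$, where $P(a)$ is the $d\times d$ Toeplitz matrix of autocorrelations of $a$. If $a$ is an $s$-sparse unit vector, the largest eigenvalue $\rho(a)$ of $P(a)$ is at most $s$. The results of [1], [2] then give, for $\epsilon\in(0,1)$,

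$$\mathbf P\{\|Xa\|_2^2\ge(1+\epsilon)d\}\le e^{-\epsilon^2d/(8s)},\qquad \mathbf P\{\|Xa\|_2^2\le(1-\epsilon)d\}\le e^{-\epsilon^2d/(8s)}. \tag{2}$$

### B. Related Results

The earlier lower bounds that we know of concern particular inputs. In [2], a block of equal entries is shown to make $\rho(a)\le s$ asymptotically tight. Freksen and Larsen [3] use a single block to prove a tail lower bound for i.i.d. sign inputs with random column signs. Both examples exploit fluctuations of the input. Our examples consist of two distant pulses, and they apply to every input.

Some condition on $n$ is unavoidable. Krahmer, Mendelson and Rauhut [4] show that a Toeplitz matrix with $O(\epsilon^{-2}s\log^2s\log^2n)$ rows can have distortion at most $\epsilon$ on all $s$-sparse vectors at once. At a fixed small distortion, our lower bound applies for $d$ up to a constant multiple of $s\log(n/s)$, which is within logarithmic factors of that threshold.

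For the far lower tail, the small ball inequalities of Rudelson and Vershynin [5], applied to convolutions in [6], depend on the stable rank $d/\rho(a)$. For the event $\|Xa\|_2^2\le\delta d$ they give an exponent of order $(d/s)\log(1/\delta)$. Nothing better follows from $\rho(a)\le s$ alone. We gain a second logarithm when $\delta\ge e^{-s}$.

Our proofs use Welch's tensor power bound [7], much as Alon [8] uses tensor powers for embeddings. They also use the classical comparison of cutoff rate with capacity [9], and Nazarov's form of Turán's lemma for sets of large measure [10], [11]. We prove the versions that we need. Earlier work on embeddings is discussed in Section IV.

### C. Main Results

For a unit vector $a$, define the truncated distortion

$$\Delta(a)=\min\left\{1,\ \left|\frac{\|Xa\|_2^2}{d}-1\right|\right\}.$$

**Theorem 1:** Let $s\ge2$, $n\ge2s$ and $K=\lceil d/s\rceil$. There is a distribution $\pi$ on at most $n^2/2$ unit $s$-sparse vectors, depending only on $n$ and $s$, such that every $d\times n$ Toeplitz matrix $X$ has the following properties.

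(a) For each integer $1\le k\le K$ with $n\ge s(1000K/k)^k$,

$$\mathbf E_{a\sim\pi}\,\Delta(a)^{2k}\ge\left(10^{-4}\,k/K\right)^k. \tag{3}$$

(b) Let $0<\epsilon\le1/200$ and $\eta=\epsilon^{\,3+40000\,\epsilon^2d/s}$. If $n\ge s/\eta$, then

$$\mathbf P_{a\sim\pi}\{\Delta(a)>\epsilon\}\ge\eta. \tag{4}$$

By averaging, for every input, each of (3) and (4) holds for some fixed $s$-sparse unit vector, with the expectation or probability taken over $x$.

**Remark 1:** Integrating (2) gives $\mathbf E\Delta(a)^{2k}\le(16ks/d)^k$. Thus, for $s\le d$, (3) is sharp up to the constant inside the parentheses.

In particular, let $2\le s\le d$ and $n\ge2000d$. Suppose some input satisfies $\mathbf P\{\Delta(a)>\epsilon\}\le2e^{-\epsilon^2d/r}$ for all $\epsilon\in(0,1)$ and all $s$-sparse unit $a$. Then $\mathbf E\Delta(a)^2\le2r/d$, and (3) with $k=1$ forces $r\ge s/40000$.

The second result concerns the Laplace transform from which the lower tail bound of [1] is derived. For $t>0$, put

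$$\Phi_s(t)=\frac{\ell\,\min\{1+\ell,\ s\}}{s},\qquad \ell=\log(1+st). \tag{5}$$

**Theorem 2:** Let $t>0$.

(a) For the Gaussian input, all $n,d,s$, and every $s$-sparse unit vector $a$,

$$\mathbf E\,e^{-t\|Xa\|_2^2/2}\le e^{-d\Phi_s(t)/208}.$$

(b) Let $2\le s\le d$ and $n\ge\max\{2d,\ 4s\,e^{264d\Phi_s(t)}\}$. For every input of unit power, some $s$-sparse unit vector $a$ satisfies

$$\mathbf E\,e^{-t\|Xa\|_2^2/2}\ge\tfrac12e^{-264d\Phi_s(t)}.$$

**Corollary 1:** Let $2\le s\le d$ and $0<\delta\le1/2$, and put

$$\Lambda=\frac ds\,\log\frac1\delta\ \min\left\{\log\frac1\delta,\ s\right\}.$$

For the Gaussian input, every $s$-sparse unit vector satisfies $\mathbf P\{\|Xa\|_2^2\le\delta d\}\le e^{-c\Lambda}$. If $n\ge se^{C\Lambda}$, then for every input of unit power, some $s$-sparse unit vector satisfies $\mathbf P\{\|Xa\|_2^2\le\delta d\}\ge e^{-C\Lambda}$.

### D. Organization

Section II proves Theorem 1, and Section III proves Theorem 2 and Corollary 1. Sections IV and V treat embedding and detection. Section VI concludes. Two estimates for trigonometric polynomials are proved in the Appendix.

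## II. PROOF OF THEOREM 1

The response to a smooth pulse of length about $s$ varies slowly, so it has only about $d/s$ degrees of freedom. Among many positions of the pulse, some pairs must therefore produce correlated responses.

Let $L=2\lfloor(s+2)/4\rfloor$, so that $s/3\le L\le s$ and $2(L-1)\le s$. Put $h_0=0$ and define $h,g\in\mathbb R^L$ by

$$h_j=\min\{j,L-j\},\qquad g_j=h_j-h_{j-1}.$$

Then $h_L=0$, $\|g\|_2^2=L$ and $\|h\|_2^2=L(L^2+2)/12$.

Take $M=\lfloor n/L\rfloor$ disjoint blocks of $L$ consecutive coordinates. Let $u_p$ and $w_p$ be the copies of $h/\|h\|_2$ and $g/\|g\|_2$ on block $p$. The distribution $\pi$ is defined as follows.

- With probability $1/2$, choose uniformly among the $2M$ vectors $u_p,w_p$.
- Otherwise, choose an ordered pair $p\ne q$ and a sign uniformly, and take $(u_p\pm u_q)/\sqrt2$.

These are $s$-sparse unit vectors, and there are at most $2M^2\le n^2/2$ of them.

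Fix $X$. Call block $p$ *good* if $\Delta(u_p)\le0.1$ and $\Delta(w_p)\le0.1$.

**Lemma 1:** There is an orthogonal projection $\Pi$ on $\mathbb R^d$ of rank at most $25K$ such that $\|\Pi Xu_p\|_2^2\ge\frac34\|Xu_p\|_2^2$ for every good $p$.

*Proof:* Let $b=\lceil L/8\rceil$. Partition $\{1,\dots,d\}$ into $\lceil d/b\rceil\le24d/s+1\le25K$ intervals of at most $b$ points each. Let $\Pi$ average over each interval.

Put $y=Xu_p$. Since $X_{i-1,j}=X_{i,j+1}$ and $h_L=0$,

$$y_i-y_{i-1}=\frac{\|g\|_2}{\|h\|_2}(Xw_p)_i,\qquad 2\le i\le d.$$

On each interval, the mean approximates $y$ in squared error at least as well as the first entry does. The Cauchy–Schwarz inequality therefore gives

$$\|y-\Pi y\|_2^2\le(b-1)^2\sum_{i=2}^d(y_i-y_{i-1})^2\le\frac{L^2}{64}\cdot\frac{12}{L^2}\,\|Xw_p\|_2^2.$$

For good $p$, the right side is at most $\frac3{16}\cdot\frac{11}9\|y\|_2^2<\frac14\|y\|_2^2$. ∎

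The next lemma is Welch's argument [7], applied to vectors that lie only partly in a subspace.

**Lemma 2:** Let $\Pi$ be an orthogonal projection of rank $m$. Let $v,v'$ be i.i.d. unit vectors with $\|\Pi v\|_2^2\ge3/4$ almost surely. Then

$$\mathbf E\langle v,v'\rangle^{2k}\ge\left(\frac9{16}\right)^k\binom{m+k-1}{k}^{-1}.$$

*Proof:* Put $B=\mathbf E[v^{\otimes k}(v^{\otimes k})^T]$, so that the left side equals $\|B\|_F^2$. Let $\Pi_k$ project onto the symmetric $k$-tensors over the range of $\Pi$. Its rank is $\binom{m+k-1}k$, and $\Pi_kv^{\otimes k}=(\Pi v)^{\otimes k}$. Hence

$$(3/4)^k\le\operatorname{tr}(\Pi_kB)\le\|\Pi_k\|_F\|B\|_F.$$

Squaring proves the lemma. ∎

*Proof of Theorem 1:* If at least half of the blocks are not good, then $\Delta(a)>0.1$ with $\pi$-probability at least $1/8$. Thus $\mathbf E\Delta^{2k}\ge800^{-k}$, which implies (3).

Otherwise there are $G>M/2$ good blocks. For these, put $v_p=Xu_p/\|Xu_p\|_2$. For $m\le25K$ and $k\le K$ we have $\binom{m+k-1}k\le(26eK/k)^k$. Lemmas 1 and 2 give

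$$\frac1{G^2}\sum_{p,q\text{ good}}\langle v_p,v_q\rangle^{2k}\ge\beta:=\left(\frac{k}{128K}\right)^k.$$

The assumption on $n$ gives $M\ge4/\beta$. The terms with $p=q$ therefore contribute $1/G\le\beta/2$, and

$$\sum_{p\ne q\text{ good}}\langle v_p,v_q\rangle^{2k}\ge\frac{M^2\beta}8. \tag{6}$$

For good $p\ne q$, let $a_\pm=(u_p\pm u_q)/\sqrt2$. Then $\|Xa_+\|_2^2-\|Xa_-\|_2^2=2\langle Xu_p,Xu_q\rangle$, so at least one sign satisfies $\Delta(a_\pm)\ge0.9|\langle v_p,v_q\rangle|$. Each signed ordered pair is chosen with probability at least $1/(4M^2)$. By (6),

$$\mathbf E\Delta^{2k}\ge\frac{0.81^k\beta}{32}\ge(10^{-4}k/K)^k.$$

This proves (a).

For (b), take $k=\lceil20000\epsilon^2K\rceil$. Since $\epsilon\le1/200$, we have $k\le K$ and $2k\le3+40000\epsilon^2d/s$. Also $(1000K/k)^k\le\epsilon^{-2k}\le1/\eta$, so (a) applies. As $\Delta\le1$,

$$\mathbf P\{\Delta>\epsilon\}\ge\mathbf E\Delta^{2k}-\epsilon^{2k}\ge(2^k-1)\epsilon^{2k}\ge\eta.\qquad∎$$

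## III. LOWER TAIL BOUNDS FOR SPARSE SIGNALS

Let $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure $|\cdot|$. Write $\mathrm e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$ and $\hat a(\theta)=\sum_ja_j\mathrm e(j\theta)$.

### A. The Gaussian Input

The bound $\rho(a)\le s$ would allow $|\hat a|^2$ to equal $s$ on a set of measure $1/s$ and vanish elsewhere. The next lemma limits how closely a sparse filter can approach this ideal response. Up to its constant, it is the $L^2$ case of Nazarov's inequality [10], [11].

**Lemma 3:** Let $f$ be a trigonometric polynomial with at most $s$ terms. For every measurable $E\subset\mathbb T$ with $|E|\le1/2$,

$$\int_{\mathbb T\setminus E}|f|^2\ge e^{-12s|E|}\int_{\mathbb T}|f|^2.$$

*Proof:* See Appendix A. ∎

**Lemma 4:** For every $s$-sparse unit vector $a$,

$$F(t):=\int_{\mathbb T}\log(1+t|\hat a|^2)\ge\frac{\Phi_s(t)}{104}.$$

*Proof:* Put

$$J=tF'(t)=\int_{\mathbb T}\frac{t|\hat a|^2}{1+t|\hat a|^2},\qquad E=\{t|\hat a|^2>1\}.$$

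Then $|E|\le2J$ and $t\int_{\mathbb T\setminus E}|\hat a|^2\le2J$. If $J\le1/4$, Lemma 3 gives

$$st\le2sJe^{24sJ}\le e^{26sJ}-1.$$

In all cases, therefore, $J\ge\min\{\ell,s\}/(26s)$.

Now use $dt/t=d\ell/(1-e^{-\ell})$ and $u/(1-e^{-u})\ge\max\{1,u\}\ge(1+u)/2$. Integration yields

$$F(t)\ge\frac1{52s}\int_0^\ell\min\{1+u,s\}\,du\ge\frac{\ell\min\{1+\ell,s\}}{104s}.$$

The last step holds because the integrand is nonnegative and concave. ∎

*Proof of Theorem 2(a):* Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $P(a)$. Their eigenvalues are $\lambda_i=\int|\hat a|^2|\hat v_i|^2$. Each $|\hat v_i|^2$ is a probability density, and $\sum_i|\hat v_i|^2=d$ pointwise. Jensen's inequality gives

$$\log\det(I+tP(a))=\sum_i\log(1+t\lambda_i)\ge dF(t).$$

Since $Xa\sim\mathcal N(0,P(a))$, we have $\mathbf Ee^{-t\|Xa\|_2^2/2}=\det(I+tP(a))^{-1/2}$. Apply Lemma 4. ∎

### B. Arbitrary Inputs

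We regard the responses to a pulse at different positions as codewords for a Gaussian channel. The next lemma expresses the fact that the cutoff rate cannot exceed the capacity [9].

**Lemma 5:** Let $z,z'\in\mathbb R^m$ be conditionally i.i.d. given a $\sigma$-field $\mathcal F$. If $\mathbf Ezz^T\preceq\Sigma$, then

$$\mathbf E\,e^{-\|z-z'\|_2^2/8}\ge\det(I+\Sigma)^{-1/2}.$$

*Proof:* Let $p_z$ and $q$ be the densities of $\mathcal N(z,I)$ and $\mathcal N(0,I+\Sigma)$. We have $\int\sqrt{p_zp_{z'}}=e^{-\|z-z'\|_2^2/8}$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbf E\,e^{-\|z-z'\|_2^2/8}=\mathbf E\int\left(\mathbf E[\sqrt{p_z}\mid\mathcal F]\right)^2\ge\left(\mathbf E\int\sqrt{p_zq}\right)^2\ge\exp\left(-\mathbf E\int p_z\log\frac{p_z}q\right).$$

The last expectation equals

$$\tfrac12\left[\operatorname{tr}\left((I+\Sigma)^{-1}(I+\mathbf Ezz^T)\right)-m+\log\det(I+\Sigma)\right],$$

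which is at most $\frac12\log\det(I+\Sigma)$. ∎

**Lemma 6:** Let $2\le s\le d$, $t>0$ and $L=\lfloor s/2\rfloor$. There is a unit vector $u\in\mathbb R^L$ with

$$\log\det(I+8tP(u))\le264\,d\,\Phi_s(t).$$

*Proof:* See Appendix B. ∎

*Proof of Theorem 2(b):* Take $L$ and $u$ from Lemma 6. Choose $\omega$ uniformly in $\mathbb T$ and $p,q$ uniformly in $\{0,\dots,n-L\}$, independently of each other and of $x$. Let $u^p\in\mathbb C^n$ have entry $u_j\mathrm e(j\omega)$ at position $p+j$ for $1\le j\le L$, and zeros elsewhere. Define the demodulated response

$$z^p_i=\mathrm e(-i\omega)(Xu^p)_i=\sum_{j=1}^Lu_j\,\xi_{i-j},\qquad \xi_k=\mathrm e(-k\omega)\,x_{n-p+k}.$$

Averaging over $\omega$ gives $\mathbf E\,\xi_k\overline{\xi_{k'}}=0$ for $k\ne k'$. Averaging over $p$ gives

$$\mathbf E|\xi_k|^2\le\frac{n+d-1}{n-L+1}\le2.$$

Hence $\mathbf E\,z^p(z^p)^*\preceq2P(u)$. Since $P(u)$ is real, the vector $(\operatorname{Re}z^p,\operatorname{Im}z^p)\in\mathbb R^{2d}$ has second moment matrix at most $2\operatorname{diag}(P(u),P(u))$.

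Given $(x,\omega)$, the vectors $z^p$ and $z^q$ are i.i.d. Apply Lemma 5 to $2\sqrt t\,z^p$ and $2\sqrt t\,z^q$, viewed in $\mathbb R^{2d}$:

$$\mathbf E\,e^{-t\|X(u^p-u^q)\|_2^2/2}\ge\det(I+8tP(u))^{-1}\ge e^{-264d\Phi_s(t)}. \tag{7}$$

The event $|p-q|<L$ has probability at most $2s/n\le\frac12e^{-264d\Phi_s(t)}$. So for some fixed $(\omega,p,q)$ with $|p-q|\ge L$, the expectation over $x$ in (7) is at least $\frac12e^{-264d\Phi_s(t)}$.

For this choice, $u^p-u^q$ is $s$-sparse and has squared norm $2$. Its real part or its imaginary part has norm at least $1$. Normalize that part to obtain $a$. Since $X$ is real, $\|Xa\|_2\le\|X(u^p-u^q)\|_2$ for every $x$, and the claim follows. ∎

### C. Proof of Corollary 1

Write $\lambda=\log(1/\delta)$.

For the Gaussian input, take $t=1/(s\delta)$. Then $\ell\ge\lambda$, so $d\Phi_s(t)\ge\Lambda$. Markov's inequality and Theorem 2(a) give

$$\mathbf P\{\|Xa\|_2^2\le\delta d\}\le\exp\left(\frac d{2s}-\frac\Lambda{208}\right).$$

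If $\lambda\ge208$, this is at most $e^{-\Lambda/416}$. If $\lambda<208$, then $\Lambda\le208^2d/s$, and (2) with $\epsilon=1/2$ suffices.

For the lower bound, take $t=A/(s\delta^2)$ with a large absolute constant $A$. Then $\ell\le\log(2A)+2\lambda$, so $d\Phi_s(t)\le C\Lambda$. Because $e^\lambda$ dominates $(1+\lambda)^2$ and $d\ge s$, we can fix $A$ so that, for all $\delta\le1/2$,

$$\frac{t\delta d}2=\frac{Ae^\lambda d}{2s}\ge264\,\frac ds\,\ell(1+\ell)+\log4\ge264d\Phi_s(t)+\log4.$$

Since $\Lambda\ge(\log2)^2d/s$, the assumption $n\ge se^{C\Lambda}$ implies the hypothesis of Theorem 2(b) when $C$ is large. The resulting vector satisfies

$$\mathbf P\{\|Xa\|_2^2\le\delta d\}\ge\mathbf Ee^{-t\|Xa\|_2^2/2}-e^{-t\delta d/2}\ge\tfrac14e^{-264d\Phi_s(t)}.$$

This is at least $e^{-C\Lambda}$ after increasing $C$. ∎

## IV. TOEPLITZ EMBEDDINGS

### A. Related Work

Hinrichs and Vybíral [12] proposed Johnson–Lindenstrauss maps of the form $TS$, where $T$ is a random Toeplitz or partial circulant matrix and $S$ is a diagonal matrix of random signs. Vybíral [13] showed that $O(\epsilon^{-2}\log^2N)$ rows suffice for $N$ points. Unstructured maps need only $O(\epsilon^{-2}\log N)$.

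Freksen and Larsen [3] proved that the squared logarithm is necessary when $T$ is generated by independent signs. That result leaves open whether another choice of $T$ and $S$ could do better.

### B. A Point Set That Is Hard for Every Toeplitz Matrix

**Theorem 3:** For all sufficiently large $N$, there is an explicit set $\mathcal V\subset\mathbb R^n$, with $|\mathcal V|\le N$ and $n=\lfloor N^{1/4}\rfloor$, that has the following property. Let $N^{-1/30}\le\epsilon\le1/200$. Let $T$ be any real $d\times n$ Toeplitz matrix and $S$ any diagonal sign matrix. If $TS$ preserves all squared distances in $\mathcal V$ within factors $1\pm\epsilon$, then

$$d\ge\frac{c\,\log^2N}{\epsilon^2\log(1/\epsilon)}.$$

*Proof:* Let $s=\lfloor\frac14\log_2N\rfloor$. Let $\mathcal V$ consist of the origin and all coordinatewise sign changes of the vectors in the support of $\pi$. Then $|\mathcal V|\le1+2^sn^2/2\le N$.

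For each $a$ in the support of $\pi$, we have $Sa\in\mathcal V$ and $TS(Sa)=Ta$. Thus $X=\sqrt d\,T$ has $\Delta(a)\le\epsilon$ on the entire support. Theorem 1(b) forces $n<s/\eta$, so for large $N$,

$$\left(3+40000\,\epsilon^2\frac ds\right)\log\frac1\epsilon>\log\frac ns\ge\frac15\log N.$$

Since $3\log(1/\epsilon)\le\frac1{10}\log N$, the bound on $d$ follows. ∎

**Remark 2:** The dependence on $N$ matches [13], and $T$ and $S$ may depend on $\mathcal V$. The dependence on $\epsilon$ is weaker than that in [3] by a factor of $\log(1/\epsilon)$. The same factor appears in Alon's bound [8].

## V. DETECTION WITH A DESIGNED INPUT

### A. Problem Setup

Consider the change detection problem of [1]. After subtracting the nominal response, we must decide between $y=z$ and $y=Xa+z$. Here $a$ is an $s$-sparse unit vector, and $z\sim\mathcal N(0,\sigma^2I)$ is independent of $x$. The detector knows $x$ and $a$, but one input distribution must serve every possible change $a$.

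With equal priors, the likelihood ratio test is optimal. Its error probability is

$$P_e(a)=\mathbf E\,Q\left(\frac{\|Xa\|_2}{2\sigma}\right),$$

where $Q$ is the standard Gaussian tail function.

### B. The Minimax Error Exponent

**Theorem 4:** Let $2\le s\le d$ and $t=\sigma^{-2}$. The Gaussian input gives $P_e(a)\le e^{-cd\Phi_s(t)}$ for every $s$-sparse unit vector $a$. If $n\ge\max\{2d,4se^{264d\Phi_s(t)}\}$, then every input of unit power gives $P_e(a)\ge\frac16e^{-264d\Phi_s(t)}$ for some such $a$.

*Proof:* For $v\ge0$ we have $\frac13e^{-v^2}\le Q(v)\le e^{-v^2/2}$. The lower bound follows by inserting $(v+u)^2\le2v^2+2u^2$ into the integral for $Q$. Also $\Phi_s(t)\le\Phi_s(2t)\le4\Phi_s(t)$. Apply Theorem 2(a) at $t/4$ and Theorem 2(b) at $t/2$. ∎

An unstructured Gaussian matrix has Laplace transform $(1+t)^{-d/2}$. Under the hypotheses of Theorem 4, the orders of the two error exponents therefore compare as follows.

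| Signal-to-noise ratio $t$ | Best Toeplitz input | Unstructured Gaussian |
|---|---|---|
| $t\le1/s$ | $dt$ | $dt$ |
| $1/s\le t\le e^s$ | $(d/s)\log^2(1+st)$ | $d\log(1+t)$ |
| $t\ge e^s$ | $d\log t$ | $d\log t$ |

Convolution costs only a constant factor at very low and very high signal-to-noise ratios. At $t=1$ it costs a factor of order $s/\log^2s$, even with the best input.

## VI. CONCLUSION

For sufficiently long impulse responses, the sparsity factor in the inequalities of [1] is forced by the Toeplitz structure. In the stated ranges, white noise is minimax optimal, up to constants, for the moments of the truncated distortion and for the exponents of the far lower tail and the detection error.

One gap remains. At a single distortion level $\epsilon\to0$, the exponent in (4) exceeds that in (2) by a factor of order $\log(1/\epsilon)$ when $\epsilon^2d\ge s$. We have not determined whether an input tailored to that level can gain this factor.

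## APPENDIX

### A. Proof of Lemma 3

Write $m=|E|$ and assume $f\ne0$. Let $\|f\|_A$ be the sum of the moduli of the coefficients of $f$, and let $\mathcal M(f)=\exp\int\log|f|$ be its Mahler measure.

*Step 1: $\|f\|_A\le2^{s-1}\mathcal M(f)$.* We follow Akhtari and Vaaler [14]. The claim is trivial for one term. Otherwise, regard $f$ as an algebraic polynomial of degree $D\ge1$ with nonzero constant term, and put

$$g_1=zf'/D,\qquad g_2=f-g_1.$$

Each has at most $s-1$ terms, and $\|f\|_A=\|g_1\|_A+\|g_2\|_A$. Mahler's inequality [15] states that $\mathcal M(f')\le D\,\mathcal M(f)$. Applied to $f$ and to its reversal, it gives $\mathcal M(g_1),\mathcal M(g_2)\le\mathcal M(f)$. Induction proves the claim.

*Step 2: the range $1/4\le m\le1/2$.* Normalize so that $\|f\|_A=1$. Then $|f|\le1$, and

$$\int_{\mathbb T\setminus E}\log|f|^2\ge\int_{\mathbb T}\log|f|^2\ge-(s-1)\log4.$$

By Jensen's inequality,

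$$\int_{\mathbb T\setminus E}|f|^2\ge(1-m)\,4^{-(s-1)/(1-m)}\ge16^{-s}\ge e^{-12sm}\int_{\mathbb T}|f|^2.$$

*Step 3: induction on the number of terms.* For one term, the lemma reads $1-m\ge e^{-12m}$, which holds. Suppose that $f$ has exactly $s\ge2$ terms. By Step 2, we may assume $m<1/4$.

The infimum of $\int_{\mathbb T\setminus E}|f|^2$ over sets of measure $m$ depends only on the distribution of $|f|$. We may therefore translate the frequencies so that one is zero, and divide them by their greatest common divisor. Both parities then occur. Write $f=f_0+f_1$, where $f_0$ has the $s_0$ even frequencies and $f_1$ has the $s_1$ odd ones. Thus $s_0+s_1=s$ and $s_0,s_1<s$.

Let $E'=E+\frac12$, $E_-=E\cap E'$ and $E_+=E\cup E'$. The measures $m_\pm=|E_\pm|$ satisfy $m_-+m_+=2m$ and $m_+\le1/2$. For $i=0,1$, put

$$A_i=\int_{\mathbb T}|f_i|^2,\qquad B_i=\int_{\mathbb T\setminus E_-}|f_i|^2,\qquad G_i=\int_{\mathbb T\setminus E_+}|f_i|^2,\qquad\gamma_i=\frac{G_i}{B_i}.$$

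The induction hypothesis gives

$$G_i\ge e^{-12s_im_+}A_i,\qquad e^{-12s_im_-}A_i\le B_i\le A_i. \tag{8}$$

The set $\mathbb T\setminus E$ is the disjoint union of $\mathbb T\setminus E_+$ and $E'\setminus E$. Translation by $1/2$ preserves the first set, fixes $f_0$ and negates $f_1$. Hence $f_0$ and $f_1$ are orthogonal there. The same translation exchanges $E'\setminus E$ with $E\setminus E'$, so $\int_{E'\setminus E}|f_i|^2=(B_i-G_i)/2$.

Use the triangle inequality on $E'\setminus E$, and then the arithmetic–geometric mean inequality twice:

$$\begin{aligned}\int_{\mathbb T\setminus E}|f|^2&\ge G_0+G_1+\tfrac12\left(\sqrt{B_0-G_0}-\sqrt{B_1-G_1}\right)^2\\&=\tfrac12\left[(1+\gamma_0)B_0+(1+\gamma_1)B_1\right]-\sqrt{(1-\gamma_1)B_0\cdot(1-\gamma_0)B_1}\\&\ge\tfrac12(\gamma_0+\gamma_1)(B_0+B_1)\\&\ge\sqrt{G_0G_1}\left(\sqrt{B_0/B_1}+\sqrt{B_1/B_0}\right).\end{aligned}$$

By (8), the first factor is at least $e^{-6sm_+}\sqrt{A_0A_1}$. The second is at least $e^{-6sm_-}\bigl(\sqrt{A_0/A_1}+\sqrt{A_1/A_0}\bigr)$. The product of these bounds is $e^{-12sm}(A_0+A_1)=e^{-12sm}\int_{\mathbb T}|f|^2$. ∎

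### B. Proof of Lemma 6

Let $r=\lceil\ell\rceil$, $b=\lceil L/r\rceil$ and $W=d/b$. Since $s/3\le L\le d$,

$$1\le W\le\frac{3d}s\min\{1+\ell,s\}. \tag{9}$$

Let $u$ be the $r$-fold convolution of a block of $b$ ones, normalized to unit length. It occupies $r(b-1)+1\le L$ coordinates, so $|\hat u(0)|^2\le s$. For $0<|\theta|\le1/2$,

$$|\hat u(\theta)|=|\hat u(0)|\left|\frac{\sin\pi b\theta}{b\sin\pi\theta}\right|^r\le\sqrt s\,\min\{1,(2b|\theta|)^{-r}\}.$$

We use the circulant embedding of [1]. The matrix $P(u)$ is a principal submatrix of the $2d\times2d$ circulant matrix with eigenvalues $|\hat u(j/(2d))|^2$, $-d<j\le d$. By eigenvalue interlacing,

$$\log\det(I+8tP(u))\le\sum_{j\in\mathbb Z}\log\left(1+8st\min\{1,(W/|j|)^{2r}\}\right),$$

where the minimum is $1$ for $j=0$.

At most $9W$ indices satisfy $|j|\le eW+1$, and each contributes at most $\log(1+8st)\le8\ell$. The remaining indices contribute at most

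$$16st\int_{eW}^\infty(W/v)^{2r}\,dv\le16W\,st\,e^{-r}\le16W(1-e^{-\ell})\le16W\ell.$$

The total is at most $88W\ell$, which by (9) is at most $264d\Phi_s(t)$. ∎
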